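# Markov Boundary Discovery with Nonconvex Ridge Regularized Linear Models: The Exact Regularization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strobl and Visweswaran showed that a linear model with a covariance-weighted ridge penalty selects only Markov boundary variables, provided that the loss is convex and the explanatory variables satisfy a linearity condition. We remove the convexity requirement and determine exactly how much regularization must replace it. Given bounds on the curvature of the loss, we derive a critical ridge parameter from the distribution of the explanatory variables. Above it, their conclusion holds for every loss and response. Below it, the conclusion fails for some loss and categorical response, under a mild nondegeneracy condition. For log-concave elliptical distributions of $p$ variables and a Markov boundary of size $d\le p/2$, the critical parameter is at most of order $\sqrt d/p$ times the curvature, and this order is attained. We also obtain closed forms for the threshold and a corresponding threshold for local minimizers.

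**Keywords:** Markov boundary, ridge regularization, nonconvex loss, sufficient dimension reduction

## 1 Introduction

Investigators often fit a regularized linear model and then treat the variables with nonzero coefficients as candidates for experimentation. This practice has a causal justification when those variables belong to the Markov boundary of the response, a minimal set of variables that makes all others uninformative. Under standard assumptions, the Markov boundary contains only direct causes of the response, its direct effects, and other direct causes of those effects (Pearl 1988).

Strobl and Visweswaran (2015) supplied such a justification for ridge regularized linear models (RRLMs) that minimize

$$E\{u(\alpha+\beta^TX,Y)\}+\lambda\, tr(\beta^T\Sigma_X\beta). \tag{E1}$$

Their main theorem places the columns of every minimizer in any dimension reduction subspace that satisfies a linearity condition. Like the earlier results of Li and Duan (1989) and Li, Artemiou and Li (2011), it rests on Jensen's inequality and requires a convex loss $u$.

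Convexity is a substantial restriction. It excludes bounded robust losses such as Tukey's biweight and the sigmoid loss. It also prevents the model from detecting symmetric interactions. If the response is the sign of $X_1X_2$ and $X$ is spherical, then every convex loss returns $\beta=0$.

Two kinds of guarantee are available for nonconvex losses. First, if $u(z,y)+\kappa|z|^2$ is convex in $z$, then the convex argument extends immediately to $\lambda>\kappa$. The objective is then convex in $\beta$, so the interaction is still missed. Second, more can be said for Gaussian explanatory variables, an observation which appears to go back to Li and Duan (1989). Mousavi-Hosseini et al. (2023) proved that the first layer of a two-layer network converges to the relevant subspace under Gaussian inputs and a large penalty. Tsikouras et al. (2025) placed all second-order stationary points in that subspace for smooth losses and any $\lambda>0$, by exploiting the unpenalized intercept. Their result is the strongest that we know, and it assumes exact normality.

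In this paper, we find the sharp condition on $\lambda$ under the distributional assumptions of Strobl and Visweswaran. Their theorem and the Gaussian result correspond to two cases in which our threshold is zero. In general, the threshold measures how far the irrelevant directions are from following a random coefficient regression on the relevant ones. We evaluate it exactly for a large family of elliptical distributions and show that it decreases with the dimension.

## 2 Background

### 2.1 Notation

The response is $Y$, and $X$ is a vector of $p$ explanatory variables with covariance matrix $\Sigma_X$. In (E1), $\alpha\in\mathbb R^K$, $\beta\in\mathbb R^{p\times K}$ and $\lambda>0$. We write $S(\eta)$ for the column space of $\eta$, and $|\cdot|$ for the Euclidean or Frobenius norm. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A semicolon stacks vectors or matrices vertically.

### 2.2 Markov Boundary and Sufficient Dimension Reduction Theory

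**Definition 2.2.1: Markov boundary.** A subset $M$ of the variables in $X$ is a Markov blanket of $Y$ if $Y\perp\!\!\!\perp X|M$. A minimal Markov blanket is a Markov boundary. ∎

**Definition 2.2.2: Dimension reduction subspace.** (Cook 1998) The space $S(\eta)$ is a dimension reduction subspace (DRS) if $Y\perp\!\!\!\perp X|\eta^TX$. ∎

The coordinate axes of a Markov boundary $M$ span a DRS. For this DRS, $S(\beta)\subseteq S(\eta)$ says exactly that all variables outside $M$ have zero coefficients. We therefore work with a general DRS.

Suppose that $\Sigma_X$ is positive definite and that $S(\eta)$ has dimension $d$, with $1\le d<p$. Put $q=p-d$. Choose an orthogonal matrix $O$ whose first $d$ rows span $\Sigma_X^{1/2}S(\eta)$, and define

$$Z=(U;V)=O\Sigma_X^{-1/2}(X-EX),\qquad U\in\mathbb R^d,\quad V\in\mathbb R^q.$$

Then $Z$ is centered with identity covariance. The space $S(\eta)$ is a DRS if and only if $Y\perp\!\!\!\perp V|U$. Also, $E(X|\eta^TX)$ is linear in $\eta^TX$ if and only if $E(V|U)=0$.

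### 2.3 Ridge Regularized Linear Models

A loss is a measurable real function with $u(z,y)\ge-\text{const}\cdot|z|^2-h(y)$ for some $h$ such that $h(Y)$ is integrable. This convention makes all risks well defined, and any nonnegative loss satisfies it. Minimizers are understood to have a finite objective value.

With $a=\alpha+\beta^TEX$ and $(b;c)=O\Sigma_X^{1/2}\beta$, the objective (E1) becomes

$$L(a,b,c)=E\,u(a+b^TU+c^TV,Y)+\lambda(|b|^2+|c|^2).$$

The inclusion $S(\beta)\subseteq S(\eta)$ is equivalent to $c=0$. The following is the result that we improve:

**Theorem 2.3.1.** (Strobl and Visweswaran 2015, Theorem 3.5.2) Let $\Sigma_X$ be positive definite, and let $S(\eta)$ be a DRS with $E(V|U)=0$. If $u$ is convex in its first argument, then every minimizer of (E1) has $S(\beta^*)\subseteq S(\eta)$. ∎

We measure departures from convexity as follows:

**Definition 2.3.2: Curvature.** Let $0\le\kappa<\infty$ and $0<\Lambda\le\infty$. A loss has curvature in $[-\kappa,\Lambda]$ if both $u(z,y)+\kappa|z|^2$ and $\Lambda|z|^2-u(z,y)$ are convex in $z$ for every $y$. The second requirement is omitted when $\Lambda=\infty$. ∎

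For a twice differentiable loss, this means $-2\kappa I\preceq\nabla_z^2u\preceq2\Lambda I$. Convex losses are the case $\kappa=0$, $\Lambda=\infty$.

### 2.4 Distribution Theory

One distribution is below another in the *convex order* if it gives a smaller or equal expectation to every convex function. We use a conditional form of the theorem of Strassen (1965):

**Theorem 2.4.1.** (Leskelä and Vihola 2017, Theorem 1.3) Let $\mu_x$ and $\nu_x$ be probability kernels to $\mathbb R^K$ with finite first moments. If $\mu_x$ is below $\nu_x$ in the convex order for each $x$, then there are couplings $(P,T)$ of $\mu_x$ and $\nu_x$, measurable in $x$, with $E(T|P)=P$. ∎

We also need two facts about log-concavity:

**Proposition 2.4.2.** (a) (Lovász and Vempala 2007, Lemma 5.5) A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. (b) (Borell 1973) If $f$ is integrable and log-concave on $[0,\infty)$, then $k\mapsto\Gamma(k)^{-1}\int_0^\infty r^{k-1}f(r)\,dr$ is log-concave for $k>0$. ∎

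## 3 Theoretical Results

### 3.1 Summary

We refer to the following assumptions:

1. $\Sigma_X$ is positive definite.
2. $E(X|\eta^TX)$ is linear in $\eta^TX$.
3. $S(\eta)$ is a DRS.
4. The loss has curvature in $[-\kappa,\Lambda]$.
5. There is no nonzero $e\in\mathbb R^q$ for which $E\{(e^TV)^2|U\}$ is a homogeneous quadratic form in $U$.

Assumptions 1–3 are those of Theorem 2.3.1, and Assumption 4 replaces convexity. Assumption 5 is used only for converses. It holds, for example, if zero lies in the support of $U$ and $cov(V|U)$ is continuous and nonsingular there.

Section 3.2 defines a number $\lambda^*\in[0,\kappa]$. Our main result, Theorem 3.3.1, states that the inclusion $S(\beta^*)\subseteq S(\eta)$ always holds for $\lambda>\lambda^*$ and can fail for every $\lambda<\lambda^*$. Corollary 3.3.2 identifies the distributions that need no restriction on the loss. For elliptical distributions, Theorem 3.4.3 bounds $\lambda^*$, and Theorem 3.4.4 gives a closed form when the density generator is log-concave. Theorem 3.5.1 treats local minimizers.

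### 3.2 The Critical Ridge Parameter

The convex argument replaces the irrelevant term $c^TV$ by zero. We instead replace it by a *random* affine function of $U$, which can be absorbed into $a$ and $b$. The following object controls the cost of this replacement.

**Definition 3.2.1: Bridge.** Let $c\in\mathbb R^{q\times K}$ with $|c|=1$, and put $W=c^TV$. A bridge for $c$ is a joint distribution of $(U,W)$ with square integrable $A\in\mathbb R^K$, $B\in\mathbb R^{d\times K}$ and $T\in\mathbb R^K$ such that

$$(A,B)\perp\!\!\!\perp U,\qquad E(T|U,A,B)=A+B^TU,\qquad E(T|U,W)=W.$$

Writing $P=A+B^TU$, its cost is $C=\kappa E|T-P|^2+\Lambda E|T-W|^2$, where $\infty\cdot0=0$. ∎

Pairs of martingales with a common endpoint appear in the duality theory of Bołbotowski and Bouchitté (2024) for functions with bounded Hessian. Here one of the two starting distributions is also optimized, over random coefficient regressions in the sense of Beran and Hall (1992).

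Conditioning on $U$ gives $EA+(EB)^TU=E(W|U)$, so Assumption 2 implies $EA=0$ and $EB=0$. We also have

$$E|P|^2=E|A|^2+E|B|^2,\qquad C=\kappa(E|T|^2-E|P|^2)+\Lambda(E|T|^2-1). \tag{E2}$$

**Definition 3.2.2: Critical ridge parameter.** Under Assumptions 1 and 2, put

$$\lambda^*=\sup_{|c|=1}\ \inf\left\{\frac{C}{1-E|B|^2}:\ \text{bridges for }c\text{ with }E|B|^2<1\right\}.\qquad∎$$

This number depends only on $\kappa,\Lambda,K$ and the distribution of $(U;V)$. The trivial bridge $A=0$, $B=0$, $T=W$ shows that $\lambda^*\le\kappa$.

### 3.3 Markov Boundary Discovery with Nonconvex Losses

**Theorem 3.3.1.** Suppose Assumptions 1 and 2 hold.

(a) If $\lambda>\lambda^*$, then for every response and loss satisfying Assumptions 3 and 4, every minimizer of (E1) has $S(\beta^*)\subseteq S(\eta)$.

(b) If $0<\lambda<\lambda^*$ and Assumption 5 holds, then there are a finitely valued response and a nonnegative loss satisfying Assumptions 3 and 4 such that (E1) has minimizers and none of them has $S(\beta^*)\subseteq S(\eta)$.

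**Proof of (a).** Consider a point $(a,b,rc)$ with $r>0$, $|c|=1$ and a finite objective. Choose a bridge for $c$ with $C<\lambda(1-E|B|^2)$. Adjoin $Y$ by drawing it from its distribution given $U$, conditionally independently of everything else. By Assumption 3, $(U,W,Y)$ has its original distribution. Moreover, $(A,B)\perp\!\!\!\perp(U,Y)$, and both martingale identities remain true when we also condition on $Y$.

Put $f(z)=u(a+b^TU+rz,Y)$. Apply the conditional Jensen inequality to $f(z)+\kappa r^2|z|^2$ and to $\Lambda r^2|z|^2-f(z)$. This gives

$$Ef(P)\le Ef(T)+\kappa r^2E|T-P|^2,\qquad Ef(T)\le Ef(W)+\Lambda r^2E|T-W|^2.$$

When $\Lambda=\infty$, the second inequality holds because a finite cost forces $T=W$. Since $EB=0$, we obtain

$$\begin{aligned}E\,L(a+rA,b+rB,0)&=Ef(P)+\lambda|b|^2+\lambda r^2E|B|^2\\&\le L(a,b,rc)-r^2\{\lambda(1-E|B|^2)-C\}.\end{aligned} \tag{E3}$$

Some realization of $(A,B)$ therefore gives a strictly smaller objective than $(a,b,rc)$.

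**Proof of (b).** Note that $\kappa\ge\lambda^*>0$. Fix $c$ for which the infimum in Definition 3.2.2 exceeds $\lambda$. We claim that every bridge for $c$ satisfies

$$C>\lambda(1-E|B|^2). \tag{E4}$$

This can fail only if $E|B|^2=1$ and $C=0$. In that case $W=T=P$, and (E2) gives $A=0$. Then $W=B^TU$, which contradicts Assumption 5 for a nonzero column of $c$.

*Step 1: Finitely many constraints.* Choose a countable dense subset of $\mathbb R$ containing no atom of any coordinate of $U$. By a box we mean a product of half-open intervals with endpoints in this set. Enumerate as $\psi_1,\psi_2,\ldots$ the following functions of $(z,x)\in\mathbb R^K\times\mathbb R^d$, starting with $\psi_1=|z|^2$:

- $(|z|-j)_+^2$, for $j=0,1,2,\ldots$;
- $1_D(x)\psi(z)$, where $D$ is a box and $\psi$ is a maximum of finitely many affine functions with rational coefficients.

A *candidate* consists of deterministic $a,b$ and a square integrable $\mathbb R^K$-valued function $T$ of $X$. Put $P=a+b^TU$ and $\Lambda_n=\min(\Lambda,n)$. To each candidate we attach the $2n+1$ numbers

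$$G_0=\kappa(E|T|^2-E|P|^2)+\Lambda_n(E|T|^2-1)+\lambda(|b|^2-1),$$

$$G_i=E\psi_i(P,U)-E\psi_i(T,U),\qquad G_i'=E\psi_i(W,U)-E\psi_i(T,U),\qquad 1\le i\le n.$$

We claim that, for some $n$, no convex combination of these vectors has all its coordinates below $n^{-2}$.

*Step 2: Proof of the claim.* Suppose that such a combination exists for each $n$. Drawing a candidate with the corresponding probabilities, independently of $X$, gives $(A_n,B_n,T_n)$ with $(A_n,B_n)\perp\!\!\!\perp U$. Put $P_n=A_n+B_n^TU$. The constraints for $\psi_1$ give

$$E|T_n|^2-E|P_n|^2>-n^{-2},\qquad E|T_n|^2-1>-n^{-2}. \tag{E5}$$

Together with the constraint on $G_0$, these bound $E|T_n|^2$, and hence $E|A_n|^2+E|B_n|^2$. Along a subsequence, $(U,A_n,B_n,T_n)$ converges in distribution to a square integrable $(U,A,B,T)$ with $(A,B)\perp\!\!\!\perp U$. Put $P=A+B^TU$.

The test functions of the second kind grow at most linearly in $z$, and the boxes have null boundaries. Their constraints thus pass to the limit. The boxes form a semiring generating the Borel sets, so almost surely

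$$E\{\psi(P)|U\}\le E\{\psi(T)|U\},\qquad E\{\psi(W)|U\}\le E\{\psi(T)|U\}$$

for all the rational $\psi$. Approximation extends this to maxima with real coefficients, and monotone convergence extends it to all convex functions.

Theorem 2.4.1 now supplies martingale couplings of $(P,T)$ and of $(W,T)$, conditionally on $U$. Draw $U$ and $(A,B)$ independently, draw $T$ given $(U,P)$ from the first coupling, and draw $W$ given $(U,T)$ from the second. The result is a bridge.

It remains to bound its cost. The continuous function $h_j(z)=|z|^2-(|z|-j)_+^2$ grows at most linearly. The test functions of the first kind therefore give

$$\liminf_n\,(E|T_n|^2-E|P_n|^2)\ge Eh_j(T)-Eh_j(P).$$

The right side tends to $E|T|^2-E|P|^2$ as $j\to\infty$. Fix a finite $\Lambda'\in(0,\Lambda]$. By (E5), replacing $\Lambda_n$ with $\Lambda'$ raises the averaged $G_0$ by at most $1/n$ when $n\ge\Lambda'$. Applying Fatou's lemma to the other terms, we get

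$$\kappa(E|T|^2-E|P|^2)+\Lambda'(E|T|^2-1)+\lambda(E|B|^2-1)\le0.$$

Letting $\Lambda'\uparrow\Lambda$ contradicts (E4). This proves the claim, and we fix such an $n$.

*Step 3: Separation.* By the separating hyperplane theorem, there are nonnegative weights summing to one such that every candidate satisfies

$$w_0G_0+\sum_iw_iG_i+\sum_iw_i'G_i'\ge n^{-2}.$$

The candidate $(0,0,W)$ has $G_i'=0$, and it has $G_i\le0$ by Jensen's inequality and Assumption 2. Hence $w_0>0$.

Let $Y$ record the cell containing $U$ in the finite partition generated by the boxes of $\psi_1,\ldots,\psi_n$. We discard cells of probability zero. This response satisfies Assumption 3. We can regard $\phi_1=\sum w_i\psi_i/w_0$ and $\phi_2=\sum w_i'\psi_i/w_0$ as functions of $(z,y)$, convex in $z$. With $\mu=\kappa+\Lambda_n$ and $\varepsilon=n^{-2}/w_0$, every candidate satisfies

$$\begin{aligned}&E\{\mu|T|^2-\phi_1(T,Y)-\phi_2(T,Y)\}+E\{\phi_1(P,Y)-\kappa|P|^2\}+\lambda|b|^2\\&\qquad\ge E\{\Lambda_n|W|^2-\phi_2(W,Y)\}+\lambda+\varepsilon.\end{aligned}$$

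Take $T$ to be an arbitrary function of $Y$. It follows that $m(y)=\inf_z\{\mu|z|^2-\phi_1(z,y)-\phi_2(z,y)\}$ is finite and that the first expectation may be replaced by $Em(Y)$. After adding $m(y)$ to $\phi_1$, we have $\phi_1+\phi_2\le\mu|z|^2$ and, for all $a,b$,

$$E\{\phi_1(P,Y)-\kappa|P|^2\}+\lambda|b|^2\ge E\{\Lambda_n|W|^2-\phi_2(W,Y)\}+\lambda+\varepsilon. \tag{E6}$$

*Step 4: The loss.* We use a form of the insertion lemma of Ilmanen (1993). By monotone convergence, choose $\phi_3(\cdot,y)\le\phi_2(\cdot,y)$, a maximum of finitely many affine functions, with $E\phi_3(W,Y)\ge E\phi_2(W,Y)-\varepsilon/2$. Put $F=\mu|z|^2-\phi_3$. Its greatest convex minorant in $z$ is

$$\bar F(z,y)=\inf_\xi EF(z+\xi,y),$$

where $\xi$ ranges over centered, finitely valued random vectors. Since $\phi_1$ is convex, $\phi_1\le\bar F\le F$. Furthermore,

$$\bar F(z,y)-\mu|z|^2=\inf_\xi\{\mu E|\xi|^2-E\phi_3(z+\xi,y)\}$$

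is an infimum of concave functions and is thus concave. Hence $u=\bar F-\kappa|z|^2$ has curvature in $[-\kappa,\Lambda_n]$ and satisfies Assumption 4. By (E6),

$$L(a,b,0)\ge L(0,0,c)+\varepsilon/2\qquad\text{for all }a,b.$$

Finally, $F$ dominates the convex function $(\kappa+\Lambda_n/2)|z|^2-\text{const}$, so $u\ge\Lambda_n|z|^2/2-\text{const}$. Adding a constant makes $u$ nonnegative. Since $u$ is continuous with quadratic growth, $L$ is continuous and coercive. Minimizers therefore exist, and none has the form $(a,b,0)$. ∎

For a convex loss we have $\lambda^*=0$, so part (a) contains Theorem 2.3.1. At the other extreme, we can now say when no condition on the loss is needed:

**Corollary 3.3.2.** Suppose Assumptions 1 and 2 hold. Suppose also that, for each $c\ne0$, the pair $(U,c^TV)$ is distributed as $(U,A+B^TU)$ for some square integrable $(A,B)\perp\!\!\!\perp U$ with $E|A|^2>0$. Then $S(\beta^*)\subseteq S(\eta)$ for every minimizer, every loss, every $\lambda>0$ and every response satisfying Assumption 3. Under Assumption 5, the converse also holds.

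**Proof.** Normalize $|c|=1$. The representation is a bridge with $T=W=P$ and $1-E|B|^2=E|A|^2>0$. Inequality (E3) then holds with $C=0$, without any use of curvature.

Conversely, the stated conclusion and Theorem 3.3.1(b) imply that $\lambda^*=0$ when $\kappa=\Lambda=1$. Each $c$ therefore has bridges with $E|P_n-W|^2\to0$. By (E2), $(A_n,B_n)$ has bounded second moments, and any subsequential limit in distribution gives the representation. Assumption 5 excludes $A=0$. ∎

### 3.4 Elliptical Distributions

Elliptical distributions satisfy Assumption 2 for every subspace (Eaton 1986). For the rest of Section 3, suppose that $Z$ has a density $g(|z|^2)$ and that $0<\kappa,\Lambda<\infty$. Put $\ell(x)=\kappa x_++\Lambda x_-$. For $1\le k<p$, define

$$N_k=Z_1^2+\cdots+Z_k^2,\qquad\sigma_k^2=E(Z_p^2|Z_1,\ldots,Z_k),\qquad\delta_k=\inf_{t\ge0}E\ell(\sigma_k^2-t).$$

We first reduce the construction of bridges to a problem about radii:

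**Lemma 3.4.1.** Let $R=|V|$. Let $R_0\ge0$ be square integrable, jointly distributed with $(U,R)$, and independent of $U$. Then $\max(\lambda^*,\delta_d)\le E\ell(R^2-R_0^2)/q$.

**Proof.** Start a Brownian motion at the origin of $\mathbb R^q$, independently of $(U,R,R_0)$. Let $\xi(r)$ be its position when it first reaches radius $r$. Then $\xi(r)$ is uniform on that sphere and is a martingale in $r$. Thus $(U,\xi(R))$ is distributed as $(U,V)$, and

$$W=c^T\xi(R),\qquad A=c^T\xi(R_0),\qquad B=0,\qquad T=c^T\xi(\max(R,R_0))$$

define a bridge. Since $E|c^T\xi(r)|^2=r^2/q$, its cost is $E\ell(R^2-R_0^2)/q$ by (E2). The bound on $\delta_d$ follows from Jensen's inequality given $U$, with $t=ER_0^2/q$. ∎

Given $N_d=s$, the variable $R^2$ has a density proportional to $t^{q/2-1}g(s+t)$ on $t>0$. Let $Q_s$ be its quantile function, and let $\omega$ be uniform on $(0,1)$ and independent of $U$. For a constant $s_0$, we will apply Lemma 3.4.1 to

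$$R^2=Q_{N_d}(\omega),\qquad R_0^2=Q_{s_0}(\omega). \tag{E7}$$

**Lemma 3.4.2.** If $\gamma\sim\text{Beta}(d/2,m/2)$ with $m\ge\max(d,2)$, then the density of $\log\gamma$ is at most $\sqrt d$.

**Proof.** The density is proportional to $e^{xd/2}(1-e^x)^{m/2-1}$ on $x<0$, which is log-concave. Comparing a sum with an integral gives

$$var(\log\gamma)=\sum_{j\ge0}\left\{\left(j+\tfrac d2\right)^{-2}-\left(j+\tfrac{d+m}2\right)^{-2}\right\}\ge\frac2d-\frac2{d+m}\ge\frac1d.$$

Now apply Proposition 2.4.2(a). ∎

The next bound holds for every generator $g$ and does not depend on $K$:

**Theorem 3.4.3.** Let $p\ge3$, $d\le p/2$ and $v=var(|Z|^2/p)$. Then

$$\max(\lambda^*,\delta_d)\le\max(\kappa,\Lambda)\,\sqrt d\,\left(12v+\frac3p\right).$$

If the density of $X$ is log-concave, then the right side is at most $63\max(\kappa,\Lambda)\sqrt d/p$.

**Proof.** Here $q\ge\max(d,2)$. Take $s_0$ to be the median of $N_d$. The integrals $\int_s^\infty(\rho-s)^jg(\rho)\,d\rho$, for $j=q/2-1$ and $j=q/2$, are nonincreasing in $s$ and finite for almost every $s$. They are therefore finite and positive at $s_0$, so (E7) is well defined and $ER_0^2<\infty$.

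Given $N_d=s$, the density of $|Z|^2$ is proportional to $(\rho-s)^{q/2-1}g(\rho)1\{\rho>s\}$. Because $q\ge2$, this family increases with $s$ in the likelihood ratio order. Hence $s+Q_s(\omega)$ is nondecreasing in $s$. Put $\chi=\text{sign}(N_d-s_0)$ and write

$$R^2-R_0^2=\{(N_d+R^2)-(s_0+R_0^2)\}-\{N_d-s_0\}.$$

Each expression in braces is nonnegative after multiplication by $\chi$. Since $\chi$ is centered and independent of $R_0$,

$$E|R^2-R_0^2|\le E(\chi|Z|^2)+E(\chi N_d).$$

Let $\tau=|Z|^2/p$, so that $E\tau=1$. Then $N_d=p\tau\gamma$, where $\gamma\sim\text{Beta}(d/2,q/2)$ is independent of $\tau$ and $var(p\gamma)\le2d$. Writing $N_d=d\tau+\tau(p\gamma-d)$ gives

$$E|R^2-R_0^2|\le(p+d)E(\chi\tau)+\sqrt{2d}. \tag{E8}$$

Put $J(t)=E(\chi|\tau=t)=2\mathbb P(pt\gamma>s_0)-1$. By Lemma 3.4.2,

$$|J(t)-J(1)|\le2\min(1,\sqrt d\,|\log t|)\le2(\sqrt d+1)|t-1|.$$

The last inequality is immediate if $t\ge1$ or $1-t\ge1/(\sqrt d+1)$. Otherwise it follows from $|\log t|\le(1-t)/t$. Since $EJ(\tau)=0$,

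$$E(\chi\tau)=E[(\tau-1)\{J(\tau)-J(1)\}]\le4\sqrt d\,v.$$

Substitute this into (E8), and use $(p+d)/q\le3$ and $\sqrt2/q\le3/p$. Lemma 3.4.1 gives the first assertion.

If the density is log-concave, apply Proposition 2.4.2(b) to $f(r)=g(r^2)$ at $k=p,p+2,p+4$. This yields $1+v\le(p+2)(p+3)/\{p(p+1)\}$, so $v\le5/p$. ∎

We can evaluate $\lambda^*$ exactly when $g$ itself is log-concave. This family contains the Gaussian, the Gaussian truncated to one of its contours, the uniform distribution on an ellipsoid, and the power exponential distributions with lighter than Gaussian tails.

**Theorem 3.4.4.** Suppose $g$ is log-concave, and choose $s_0$ with $\mathbb P(N_d>s_0)=\kappa/(\kappa+\Lambda)$. Then Assumption 5 holds, and for every $K$,

$$\lambda^*=\delta_d=\kappa\{1-E(Z_p^2\,|\,N_d>s_0)\}.$$

**Proof.** For $s<s'$ and $t<t'$, log-concavity gives $g(s'+t')g(s+t)\le g(s+t')g(s'+t)$. The distribution of $R^2$ given $N_d=s$ thus decreases with $s$ in the likelihood ratio order, and $Q_s(\omega)$ is nonincreasing in $s$. In particular, $\sigma_d^2$ is a nonincreasing function of $|U|$ with mean one. It cannot be a homogeneous quadratic form, so Assumption 5 holds.

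Define

$$w=\kappa1\{N_d\le s_0\}-\Lambda1\{N_d>s_0\}, \tag{E9}$$

so that $Ew=0$. The coupling (E7) satisfies $\ell(R^2-R_0^2)=w(R^2-R_0^2)$. Lemma 3.4.1 then gives $\max(\lambda^*,\delta_d)\le E(w\sigma_d^2)$.

Conversely, $\ell(x)\ge wx$ for all $x$, so $\delta_d\ge E(w\sigma_d^2)$. For any bridge, the bounds $-\Lambda\le w\le\kappa$ and the martingale identities give

$$C\ge E\{w(|T-P|^2-|T-W|^2)\}=E(w|W|^2)-E(w|P|^2).$$

By spherical symmetry, $E(w|W|^2)=E(w\sigma_d^2)$ and $E(w|P|^2)=E|B|^2\,E(wN_d)/d$. The latter is nonpositive because $w(N_d-s_0)\le0$. Thus $\lambda^*\ge E(w\sigma_d^2)$ as well. Finally,

$$E(w\sigma_d^2)=\kappa-(\kappa+\Lambda)E(Z_p^21\{N_d>s_0\}),$$

which is the stated expression. ∎

**Corollary 3.4.5.** Let $X$ be uniform on a solid ellipsoid in dimension $p\ge3$. If $d=2$, then

$$\lambda^*=\kappa\left\{1-\left(\frac{\kappa}{\kappa+\Lambda}\right)^{2/p}\right\}.$$

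If $d\le p/2$ and $\Lambda=\kappa$, then $\lambda^*\ge\kappa\sqrt d/\{32(p+1)\}$. The order $\sqrt d/p$ in Theorem 3.4.3 is therefore optimal.

**Proof.** The vector $Z$ is uniform on the ball of squared radius $p+2$. Hence $N_d/(p+2)\sim\text{Beta}(d/2,q/2+1)$ and $\sigma_d^2=(p+2-N_d)/(q+2)$.

For $d=2$, the variable $\zeta=1-N_2/(p+2)$ satisfies $\mathbb P(\zeta<x)=x^{p/2}$ and $E(\sigma_2^2|\zeta<x)=x$. Theorem 3.4.4 gives the formula.

For $\Lambda=\kappa$, we have $\lambda^*=\delta_d=\kappa E|N_d-s_0|/(q+2)$, where $s_0$ is the median. If $s_0<d/2$, then $E|N_d-s_0|\ge d/2$. Otherwise, Lemma 3.4.2 gives $\mathbb P(N_d>s_0e^{1/(4\sqrt d)})\ge1/4$, so $E|N_d-s_0|\ge s_0/(16\sqrt d)\ge\sqrt d/32$. ∎

### 3.5 Local Minimizers

A nonconvex objective is usually optimized only locally, so we also give a threshold for local solutions. Part (a) below adapts the idea of Tsikouras et al. (2025) of comparing the gradient in the coefficients with the Hessian in the intercept. For Gaussian $X$ we have $\delta_k=0$, in agreement with their result.

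**Theorem 3.5.1.** Let $k=d+K<p$.

(a) Suppose Assumptions 3 and 4 hold, $u$ is twice continuously differentiable in $z$, and $E|u(0,Y)|+E|\nabla_zu(0,Y)|^2<\infty$. If $\lambda>\delta_k$, then every stationary point of $L$ with $\nabla_a^2L\succeq0$ has $S(\beta)\subseteq S(\eta)$. This includes every local minimizer.

(b) If $K=1$, $g$ is log-concave and $0<\lambda<\delta_k$, then some response and loss satisfying the conditions of (a) produce a local minimizer with $S(\beta)\not\subseteq S(\eta)$.

**Proof.** (a) The bounded Hessian and the moment conditions justify differentiation under the expectations below. After rotating $V$, we may assume that only the first $K$ rows of $c$ are nonzero. The linear predictor then depends only on $Z_1,\ldots,Z_k$. Let $\nabla u$ and $H$ be the gradient and Hessian of the loss at the linear predictor, and let $c_i$ be the transposed $i$th row of $c$.

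Given $(U,Y)$, the vector $V$ is spherical. For $i\le K$, the expectation $E(Z_p\nabla u)$ is thus unchanged when we rotate the pair $(V_i,Z_p)$. Differentiating in the angle at zero gives

$$E(V_i\nabla u)=E(Z_p^2H)c_i=E(\sigma_k^2H)c_i. \tag{E10}$$

Stationarity therefore implies $\{E(\sigma_k^2H)+2\lambda I\}c_i=0$. Since $EH=\nabla_a^2L\succeq0$, every $t\ge0$ satisfies

$$E(\sigma_k^2H)=tEH+E\{(\sigma_k^2-t)H\}\succeq-2E\ell(\sigma_k^2-t)\,I.$$

The matrix $E(\sigma_k^2H)+2\lambda I$ is thus positive definite, and $c=0$.

(b) Let $w$ be the step function (E9) with $k$ in place of $d$, so that $E(w\sigma_k^2)=\delta_k$. Replace the jump of $-w$ by a linear rise on a short interval to its left. This gives a continuous nondecreasing $h$ with values in $[-\kappa,\Lambda]$, $Eh(N_k)>0$ and $E\{h(N_k)\sigma_k^2\}<-\lambda$. Multiply $h$ by a factor in $(0,1)$ so that the last expectation equals $-\lambda$.

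Take $Y=N_d$, and define $u$ by $\partial_z^2u(z,y)=2h(y+z^2)$ and $u(0,y)=\partial_zu(0,y)=0$. The objective depends on $c$ only through $r=|c|$. At $(a,b,r)=(0,0,1)$, its derivatives in $a$ and $b$ vanish because $\partial_zu$ is odd in $z$. Its derivative in $r$ vanishes by (E10). Its Hessian in $(a,b,r)$ is diagonal, with first entry $2Eh(N_k)$ and all other entries $2E\{h(N_k)N_k\}/k+2\lambda$. These are positive, since $h$ is nondecreasing and $Eh(N_k)>0$. The point is therefore a local minimizer. ∎

When $g$ is log-concave, $K=1$ and $d+1<p$, the exact threshold is thus $\delta_d$ for global minimizers and $\delta_{d+1}$ for local minimizers. For any log-concave elliptical distribution with $d+K\le p/2$, Theorem 3.4.3 shows that $\lambda>63\max(\kappa,\Lambda)\sqrt{d+K}/p$ suffices in part (a).

## 4 Toy Examples

We work through two examples analytically.

### 4.1 An Interaction That Convex Losses Miss

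Let $X=Z$ be uniform on a ball in dimension $p\ge3$, and let $Y=\text{sign}(X_1X_2)$. The Markov boundary is $\{X_1,X_2\}$. For any loss satisfying Assumption 4 with $\kappa<\lambda$, the objective is even and strictly convex in $\beta$. Hence $\beta^*=0$, and no variable is selected.

Now take $K=1$ and $u(z,y)=1+y\cos z$, which has curvature in $[-1/2,1/2]$. Minimizers exist because the objective is periodic in $\alpha$ and coercive in $\beta$. We claim that every minimizer selects *exactly* the Markov boundary whenever

$$\tfrac12\left(1-2^{-2/p}\right)<\lambda<1/\pi.$$

This interval is nonempty for all $p\ge3$, and its left endpoint tends to zero.

Indeed, Theorem 3.3.1 and Corollary 3.4.5 give $c=0$. By symmetry,

$$L(a,b,0)=1-\cos a\;E\{\sin(b_1|X_1|)\sin(b_2|X_2|)\}+\lambda|b|^2.$$

This is at least one if $b_1b_2=0$. On the other hand, $E|X_1X_2|=2/\pi$, so its value at $a=0$ and $b_1=b_2=t$ is $1-2t^2(1/\pi-\lambda)+o(t^2)$. Both coefficients must therefore be nonzero at a minimizer.

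### 4.2 Binary Variables

Suppose that $X\in\{-1,1\}^p$ gives positive probability to every configuration. Let $X_j$ lie outside a Markov blanket, and let $X_{-j}$ denote the other variables, whose axes span a DRS. Assume the linearity condition $E(X_j|X_{-j})=\theta_0+\sum_{i\ne j}\theta_iX_i$.

Positivity implies $|\theta_0|+\sum_{i\ne j}|\theta_i|<1$. We can thus generate $X_j$ by setting it equal to $\text{sign}(\theta_i)X_i$ with probability $|\theta_i|$, and to the constant $\pm1$ with probability $(1-\sum_{i\ne j}|\theta_i|\pm\theta_0)/2$. This is a random coefficient regression. Its intercept is not constant, because both constant rules have positive probability. By Corollary 3.3.2, the coefficients of $X_j$ vanish at every minimizer, for every loss and every $\lambda>0$. For such variables, the linearity condition makes convexity unnecessary.

## 5 Discussion

Convexity enters the theorem of Strobl and Visweswaran as one way of making $\lambda^*$ vanish. For other losses, their conclusion survives above a threshold that we have identified exactly. For log-concave elliptical variables and $\Lambda=\kappa$, the threshold is smaller by a factor of order at least $p/\sqrt d$ than the level $\kappa$ that guarantees convexity in $\beta$. Section 4.1 shows that this additional range lets an RRLM find boundary variables that every convex loss misses, without admitting false ones.

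The results have several limitations. First, they concern the population objective, as does Theorem 2.3.1. They do tolerate inexact minimization: in the setting of Theorem 3.4.4, inequality (E3) gives $|c|^2\le\{L(a,b,c)-\inf L\}/(\lambda-\lambda^*)$ for $\lambda>\lambda^*$. Second, the threshold is a worst case over losses and responses, so a particular problem may need less regularization. Third, we have not settled the case $\lambda=\lambda^*$, the converse when Assumption 5 fails, or the exact local threshold for $K>1$.
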